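# LEARNING A SELLING THRESHOLD FROM SALE TIMES: SHARP CONVERGENCE RATES FOR EVERY NUMBER OF LOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast any algorithm can learn the best threshold for selling a stock when each position is sold in $k$ lots and only the sale times are recorded. The log price is a scalar diffusion with known constant volatility and an unknown bounded drift of Hölder smoothness $s\ge0$. The selling rule has one threshold and no expiration date, every admissible level is eventually reached, and the optimum is nondegenerate. After $n$ independent trades, the minimax mean squared error has order $n^{-(s+1)/(s+2)}$ for one lot. For $k\ge2$ lots it has order $n^{-1}\log n\,(1+k^{-1}\log n)$, uniformly in $k$ and for every $s$. Thus, for Lipschitz drifts, the Kiefer–Wolfowitz rate $n^{-2/3}$ cannot be improved with one lot, whereas two lots give exactly $(\log n)^2/n$. About $\log n$ lots achieve the same rate as the entire running maximum, which still loses a factor $\log n$ against the full price path.

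## 1. Introduction

The stochastic approximation methods of Robbins and Monro [13] and Kiefer and Wolfowitz [9] locate a root or a maximum from noisy measurements. When a gradient is replaced by a difference quotient, bias must be balanced against variance. For central differences and a three times differentiable objective, the mean squared error after $n$ measurements has order $n^{-2/3}$.

Selling a stock leads to such a problem. Zhang [16] studied threshold selling rules, and Yin, Liu, and Zhang [15] computed the thresholds recursively from exit times and exit prices. Bao, Belu, Gershon, Liu, Yin, and Zhang [1] examined how the convergence rates of such recursions, for liquidation and for American puts, depend on bias and noise. In their algorithms the whole position is sold at once, and they closed by proposing the study of partial sales.

We ask how far these rates can be improved by any algorithm, and how the answer changes when partial sales are allowed. We consider one threshold, no expiration date, and a diffusion log price with known volatility and unknown drift of smoothness $s\ge 0$. Under conditions (A1)–(A3) below, the minimax orders are as follows.

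| Record of each of $n$ independent trades | Mean squared error |
|---|---|
| sale time of one lot | $n^{-(s+1)/(s+2)}$ |
| sale times of $k\ge2$ lots | $\dfrac{\log n}{n}+\dfrac{(\log n)^2}{kn}$ |
| running maximum of the price | $\dfrac{\log n}{n}$ |
| full price path | $\dfrac1n$ |

The lower bounds allow adaptive and randomized choices of the selling levels. The main contribution is the two middle rows.

For objectives of smoothness $p$ observed with additive noise, the optimal order is $n^{-(p-1)/p}$; see Fabian [7], Chen [3], and Polyak and Tsybakov [12]. Our one-lot upper bound is this classical one with $p=s+2$. Those lower bounds do not apply here, because the drift determines the whole law of a sale time, and not just the mean reward.

Selling two lots on one path is a use of common random numbers, studied by L'Ecuyer and Yin [10], Dai [5], and Duchi et al. [6]. Our sample reward is discontinuous in the threshold, so a difference quotient of width $\delta$ still has variance of order $1/\delta$. In that regime central differences give $n^{-4/5}$ [5]. Our algorithm obtains $(\log n)^2/n$ from the same kind of observations, with no smoothness of the drift.

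Christensen, Dexheimer, and Strauch [4] obtained minimax rates for learning a stopping threshold from a continuously observed ergodic diffusion. The last row is the analogue of their rate at a quadratic maximum, and is included for comparison. Newton and Vega Coso [11] found sharp rates for reconstructing diffusion coefficients from exit sides and exit times with uniformly distributed starting points. Neither work treats several passage times of one path at chosen levels.

Two ideas lead to the logarithms. For the upper bound, a passage over a gap of length $h$ is discounted at an artificial rate of order $h^{-2}$. An identity then recovers the gradient at the true discount rate from about $\log n$ scales. For the lower bound, we perturb the drift at all these scales simultaneously. We show that a single passage time carries no more information than a bounded number of scales would give.

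Section 2 formulates the problem and gives the algorithm. Section 3 states the main theorem and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 contains further remarks.

## 2. Recursive Algorithms

### 2.1. Selling in Lots

Let $X$ be the log price relative to the purchase price, divided by the volatility. Suppose that

$$dX(t)=b(X(t))\,dt+dW(t),\qquad X(0)=0, \tag{1}$$

where $W$ is a standard Brownian motion and $b$ is bounded, measurable, and unknown. Let $\tau_y$ be the first time that $X$ hits $y$. Fix $0<\theta_l<\theta_u<\bar\theta$ and put $H=[\theta_l,\theta_u]$. For a known discount rate $\rho>0$ and a known positive payoff $g\in C^1(H)$, we seek the maximizer $\theta_*=\theta_*(b)$ of

$$\phi_b(\theta)=g(\theta)\,Ee^{-\rho\tau_\theta},\qquad \theta\in H. \tag{2}$$

The payoff $g(\theta)=S_0e^{\sigma\theta}-K$ describes a sale with cost $K>0$. After reversing the sign of the log price, $g(\theta)=K-S_0e^{-\sigma\theta}$ describes a perpetual put.

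A *$k$-lot procedure* makes $n$ trades on independent copies of (1). In each trade it chooses levels $0\le y_1\le\dots\le y_k\le\bar\theta$ and records $\tau_{y_1},\dots,\tau_{y_k}$. Each level may depend on independent randomization and on all earlier records, including those of the current trade. A level is not moved once chosen. Finally the procedure returns $\widehat\theta\in H$.

We write $k=\infty$ when all $\tau_y$, $0\le y\le\bar\theta$, are recorded. This amounts to observing the running maximum until $\tau_{\bar\theta}$. We write $k=\mathrm{path}$ when $X$ itself is recorded until $\tau_{\bar\theta}$.

Let $P_b^{a,\delta}$ be the law of the *passage time* $\tau_{a+\delta}-\tau_a$. By the strong Markov property, this is also its conditional law given the path up to $\tau_a$. In particular, passage times over nonoverlapping intervals are independent.

### 2.2. The Gradient

Put $\|b\|_{(0)}=\|b\|_\infty$. For $s>0$, let $\|b\|_{(s)}$ be the sum of the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the last one. Thus $s=1$ means bounded and Lipschitz. The symbol $\|\cdot\|_1$ denotes the $L^1(\mathbb R)$ norm.

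We use the classical formula for hitting times [8] in the following form.

**LEMMA 2.1.** *Let $\|b\|_\infty\le L$ and $z>0$. The equation*

$$v'=-2z\sinh v-2b\quad\text{a.e.} \tag{3}$$

*has exactly one bounded, locally absolutely continuous real solution $v_z$ on $\mathbb R$. It satisfies $|v_z|\le L/z$ and $|v_z'|\le4L$. The passage time $T$ from $a$ to $a+\delta$ satisfies*

$$Ee^{-z^2T/2}=\exp\Big(-z\int_a^{a+\delta}e^{v_z(y)}dy\Big). \tag{4}$$

*If $\|b\|_{(s)}\le L$, then $\|e^{v_z}-1\|_{(s+1)}\le C(s,z,L)\|b\|_{(s)}$.*

*Proof.* A solution started from $0$ at $-N$ cannot leave $\{|\sinh v|\le L/z\}$, so $|v'|\le 4L$. Letting $N\to\infty$ along a subsequence gives existence. The difference $D$ of two solutions satisfies $(D^2)'\le-4zD^2$, so it vanishes if it is bounded on $\mathbb R$.

The function $\psi_z(y)=\exp(z\int_0^ye^{v_z})$ has a locally Lipschitz derivative and is bounded on left half-lines. It solves $\frac12\psi''+b\psi'=\frac12z^2\psi$ a.e. Itô's formula and optional stopping give (4).

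Finally, $\|v_z\|_{(1)}\le C\|b\|_\infty$. By (3), a bound $\|v_z\|_{(t)}\le C\|b\|_{(s)}$ with $t\geq 1$ implies the same kind of bound for $\|v_z\|_{(\min\{t,s\}+1)}$. Iteration gives the last assertion. □

Put $z_0=\sqrt{2\rho}$, $w=z_0e^{v_{z_0}}$, and $\gamma=g'/g$. Then

$$G_b:=(\log\phi_b)'=\gamma-w .$$

We use a projected recursion with constant stepsize,

$$\theta_i=\Pi_H\big[\theta_{i-1}+\varepsilon\big(\gamma(\theta_{i-1})-\widehat w_i\big)\big], \tag{5}$$

where $\theta_0\in H$ and $\widehat w_i$ estimates $w(\theta_{i-1})$ from $M_i$ new trades.

### 2.3. Gradient Estimates with Two or More Lots

Let $L$ be a known bound on $|b|$, and fix $x\in H$. Define

$$h_0=\min\{1,\theta_l\},\qquad x_j=x-2^{-j}h_0,\qquad z_j=2^jz_0 .$$

On $I_0=[x_0,x]$, let $\zeta_0$ rise linearly from $0$ at $x_0$ to $1$ at $x_1$, and then remain $1$. For $j\ge1$, let $\zeta_j$ be the piecewise linear hat function on $I_j=[x_{j-1},x_{j+1}]$ with peak value $1$ at $x_j$. Define the *blocks*

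$$\mathcal I_j=\int_{I_j}\big(\zeta_j'v_{z_j}-2z_j\zeta_j\sinh v_{z_j}\big)dy .$$

By (3), the integrand equals $(\zeta_jv_{z_j})'+2\zeta_jb$. Hence

$$\mathcal I_0=v_{z_0}(x)+2\int_{I_0}\zeta_0b,\qquad \mathcal I_j=2\int_{I_j}\zeta_jb\quad(j\ge1).$$

On $I_0$, the function $\zeta_0-\sum_{j=1}^J\zeta_j$ takes values in $[0,1]$ and vanishes outside $[x_J,x]$. Therefore

$$\Big|v_{z_0}(x)-\mathcal I_0+\sum_{j=1}^J\mathcal I_j\Big|\le2L\,2^{-J}. \tag{6}$$

We estimate each block by a pilot estimate followed by a linear correction, a standard device for integral functionals (see [2], and [11] for exit data). Drop the index $j$, write $I=[a,a+h]$ and $q=e^{v_z}$, and note that

$$\mathcal I=\int_If(y,q(y))\,dy,\qquad f(y,u)=\zeta'(y)\log u-z\zeta(y)(u-u^{-1}).$$

The function $q$ takes values in $Q=[e^{-L/z},e^{L/z}]$ and has Lipschitz constant at most $L_1=4Le^{L/z_0}$. Given an integer $m\ge1$, the following steps use at most $2m$ passage times within $I$.

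1. *Pilot.* Divide $I$ into $N=\lceil(h^2m)^{1/4}\rceil$ equal cells. For each cell, observe $\lfloor m/N\rfloor$ passage times across it, and let $\bar Y$ be the average of $1-e^{-z^2T/2}$. On that cell, let $\widetilde q$ be the $u\in Q$ for which $1-e^{-zhu/N}$ is closest to $\bar Y$.

2. *Projection.* Let $\widehat q$ be the $L^2(I)$ projection of $\widetilde q$ onto the closed convex set of $L_1$-Lipschitz functions from $I$ to $Q$.

3. *Correction.* Let $\nu$ be the signed measure on $[a,a+h)$ with
$$\nu([a,y])=z^{-1}\partial_uf(y,\widehat q(y))=\frac{\zeta'(y)}{z\widehat q(y)}-\zeta(y)\big(1+\widehat q(y)^{-2}\big)\quad\text{a.e.}$$
Write $\|\nu\|$ for its total variation. Draw $y_1,\dots,y_m$ independently from $|\nu|/\|\nu\|$ and, in separate trades, observe the passage times $T_i$ from $y_i$ to $a+h$. Put
$$Z_i=\|\nu\|\frac{d\nu}{d|\nu|}(y_i)\Big[1-\exp\Big(-\frac{z^2T_i}2+z\int_{y_i}^{a+h}\widehat q\Big)\Big],$$
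with $Z_i=0$ if $\nu=0$. Return
$$\widehat{\mathcal I}=\int_If(y,\widehat q(y))\,dy+\frac1m\sum_{i=1}^mZ_i .$$

For $j\ge 1$, intervals $I_j$ of the same parity do not overlap. One trade can therefore serve $\lfloor k/2\rfloor$ of them, using two lots for each. Unused lots are sold with the last used one. Treating block $0$ separately, we need at most $3(1+J/k)$ groups of blocks, and so at most $6m(1+J/k)$ trades.

Given a budget of $M$ trades, take

$$J=\lceil\log_2(2M)\rceil,\qquad m=\Big\lfloor\frac{M}{6(1+J/k)}\Big\rfloor. \tag{7}$$

Let $\widehat v$ be the projection of $\widehat{\mathcal I}_0-\sum_{j=1}^J\widehat{\mathcal I}_j$ onto $[-L/z_0,L/z_0]$, or $0$ if $m=0$. The estimate of $w(x)$ is $\widehat w=z_0e^{\widehat v}$.

## 3. Bias, Noise, and Convergence Rates

Fix $s\ge0$, $\mu\ge0$, $L_0>0$, and $\kappa>0$. We use the following conditions.

**(A1)** The function $\gamma$ is Lipschitz on $H$, and $\gamma'\le-2\kappa$ a.e. There is a $\theta^\circ\in(\theta_l,\theta_u)$ with $\gamma(\theta^\circ)=\sqrt{\mu^2+2\rho}-\mu$.

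**(A2)** $\|b-\mu\|_{(s)}\le L_0$, and $\tau_{\bar\theta}<\infty$ w.p.1.

**(A3)** $G_b$ has a zero $\theta_*\in H$, and $(\theta-\theta_*)G_b(\theta)\le-\kappa(\theta-\theta_*)^2$ on $H$.

Both payoffs in Section 2.1 satisfy the first part of (A1), for some $\kappa$, on any compact interval where they are positive. The second part says that the geometric Brownian motion $b\equiv\mu$ has an interior optimum $\theta^\circ$. Condition (A3) is the usual stability condition.

Let $\mathcal B$ be the class of drifts satisfying (A2) and (A3), put $L=\mu+L_0$, and define

$$R_n(k)=\inf_{\text{procedures}}\ \sup_{b\in\mathcal B}E|\widehat\theta-\theta_*(b)|^2 .$$

Below, $c$ and $C$ are generic positive constants. They may depend on the fixed parameters and on $g$, but never on $n$, $k$, or $b$.

**THEOREM 3.1.** *Assume (A1), and put*

$$r_k(n)=\begin{cases}n^{-(s+1)/(s+2)},&k=1,\\[3pt] \dfrac{\log(2n)}n\Big(1+\dfrac{\log(2n)}k\Big),&2\le k\le\infty,\\[6pt] n^{-1},&k=\mathrm{path}.\end{cases}$$

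*There are $c$, $C$, and $n_0$, independent of $k$, such that for $n\ge n_0$,*

$$c\,r_k(n)\le R_n(k)\le C\,r_k(n).$$

*The same holds with the squared error replaced by $\phi_b(\theta_*)-\phi_b(\widehat\theta)$. The upper bounds are attained by recursions of the form (5).*

By Lemma 2.1, $G_b$ has Lipschitz constant at most $\Lambda=\mathrm{Lip}(\gamma)+z_0L_1$, and $c\le\phi_b\le C$ on $H$. Together with (A3), this makes the two losses comparable. It therefore suffices to treat the squared error. We prove the upper bounds here and the lower bounds in Section 4.

### 3.1. Bias and Variance of the Gradient Estimates

**LEMMA 3.2.** *For a block of length $h$,*

$$|E\widehat{\mathcal I}-\mathcal I|\le Chm^{-1/2},\qquad \operatorname{Var}\widehat{\mathcal I}\le C/m .$$

*Proof.* For every block we have $h\le1$, $c\le zh\le C$, and $|\zeta'|\le3/h$. Also $Q\subset[c,C]$, and $Q$ has length at most $Ch$. We first show that

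$$E|\widetilde q(y)-q(y)|^4\le Ch^2/m,\qquad y\in I. \tag{8}$$

If $h^2m<1$, this follows from the length of $Q$. Otherwise $N\le2(h^2m)^{1/4}$. Let $\bar q$ be the mean of $q$ on the cell containing $y$. By (4), $\bar Y$ averages $m'\ge m/(2N)$ independent variables in $[0,1]$ with mean $p=1-e^{-zh\bar q/N}\le C/N$. Thus

$$E(\bar Y-p)^4\le\frac{3p^2}{m'^2}+\frac p{m'^3}\le\frac C{m^2}.$$

The map $u\mapsto1-e^{-zhu/N}$ has derivative at least $c/N$ on $Q$. Hence $E|\widetilde q(y)-\bar q|^4\le CN^4/m^2\le Ch^2/m$. Since $|\bar q-q(y)|\le L_1h/N$, (8) follows.

Put $\mathcal E=h^{-1}\int_I(\widehat q-q)^2$. Projection does not increase the $L^2$ distance to $q$, so (8) and Jensen's inequality give

$$E\mathcal E^2\le Ch^2/m. \tag{9}$$

The functions $\zeta'/z$, $\zeta$, and $1/\widehat q$ have sup norm and variation at most $C$. Therefore $\|\nu\|\le C$ and $|Z_i|\le C$. Let $D(y)=z\int_y^{a+h}(q-\widehat q)$, so that $D^2\le C\mathcal E\le C$. By (4) and Fubini's theorem,

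$$E[Z_i\mid\widehat q]=\int(1-e^{-D})\,d\nu=\int_I\partial_uf(y,\widehat q)\,(q-\widehat q)\,dy+O(\mathcal E).$$

Since $|\partial_u^2f|\le C/h$ on $I\times Q$, Taylor's formula gives $|E[\widehat{\mathcal I}\mid\widehat q]-\mathcal I|\le C\mathcal E$. The conditional variance is at most $C/m$. Both assertions now follow from (9). □

The factor $h$ in this lemma makes the biases of the blocks summable.

**PROPOSITION 3.3.** *For each $k$, $x\in H$, and $M\ge1$, there is an estimate from at most $M$ trades with*

$$E|\widehat w-w(x)|^2\le Cr_k(M),$$

*uniformly over $x$ and over drifts satisfying (A2).*

*Proof.* We may assume that $M$ exceeds a fixed constant.

(i) *The case $2\le k\le\infty$.* Use Section 2.3. Each block chooses its levels from its own data and randomization, and blocks sharing a trade use nonoverlapping intervals. Hence the $\widehat{\mathcal I}_j$ are independent. Since $\sum_j|I_j|\le C$, (6), (7), and Lemma 3.2 give

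$$E|\widehat w-w(x)|^2\le C\Big(\frac{J+1}m+\big(m^{-1/2}+2^{-J}\big)^2\Big)\le Cr_k(M).$$

(ii) *The case $k=1$.* Let $\Psi(y)=Ee^{-\rho\tau_y}$, so that $w=-\Psi'/\Psi$. By Lemma 2.1, $\Psi\ge c$ and $\|\Psi\|_{(s+2)}\le C$ on $[0,\bar\theta]$. Put $p=\lceil s\rceil+1$ and $\delta=(\theta_l/p)M^{-1/(2s+4)}$.

Estimate $\Psi$ at $x,x-\delta,\dots,x-p\delta$ by averages over $\lfloor M/(p+1)\rfloor$ trades each. The derivative at $x$ of the interpolating polynomial estimates $\Psi'(x)$ with bias $O(\delta^{s+1})$ and variance $O(M^{-1}\delta^{-2})$. Divide its negative by the estimate of $\Psi(x)$, truncated below at $c$. The resulting mean squared error is $O(r_1(M))$.

(iii) *The case $k=\mathrm{path}$.* Restart the clock at $\tau_x$, and let $\tau$ be the time needed to reach $\bar\theta$. Let $\Gamma(t)$ be the time spent below $x$, and let $l(t)$ be the local time at $x$. Put

$$U=\frac12\int_0^\tau e^{-\rho\Gamma}\,dl,\qquad V=1-e^{-\rho\Gamma(\tau)} .$$

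The Itô–Tanaka formula for $e^{-\rho\Gamma(t)}\psi_{z_0}(X(t)\wedge x)$ gives $EV=w(x)EU$.

The variable $l(\tau)$ is exponential with mean $2\int_x^{\bar\theta}\exp(-2\int_x^yb)\,dy$; see [8]. Hence $EU^2\le C$. The event $\{\tau>1,\ \Gamma(1)\ge\frac12\}$ has probability at least $c$ for Brownian motion, and so also for $X$, by Girsanov's theorem and the Cauchy–Schwarz inequality. Thus $EV\ge c$ and $EU\ge c$. The ratio of the sample means of $V$ and $U$, with the denominator truncated below at $c$, has mean squared error $O(1/M)$. □

### 3.2. Rate of Convergence of the Recursion

*Proof of the upper bounds in Theorem 3.1.* Take $\varepsilon=1/\Lambda$ and $\alpha=1-\kappa/\Lambda\in(0,1)$. By (A3) and the Lipschitz bound,

$$|\theta+\varepsilon G_b(\theta)-\theta_*|\le\alpha|\theta-\theta_*|,\qquad\theta\in H.$$

Let $i_n$ be the largest integer with $(1-\alpha)\alpha^{i_n-1}n\ge1$. Run (5) for $i_n$ steps with

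$$M_i=\lfloor(1-\alpha)\alpha^{i_n-i}n\rfloor .$$

This uses at most $n$ trades, and $\alpha^{i_n}\le C/n$. Since $Mr_k(M)$ is nondecreasing in $M$, we have $r_k(M_i)\le C\alpha^{i-i_n}r_k(n)$. Proposition 3.3 and Minkowski's inequality yield

$$\big(E|\theta_{i_n}-\theta_*|^2\big)^{1/2}\le C\alpha^{i_n}+C\sum_{i=1}^{i_n}\alpha^{(i_n-i)/2}\,r_k(n)^{1/2}\le Cr_k(n)^{1/2}.\qquad\square$$

## 4. Lower Bounds

We compare the constant drift $\mu$ with a nearby drift. The estimates are first made near drift $0$ and then transferred to $\mu$.

Put $h_*=\theta_l/2$. Throughout this section, $B\ge0$ is smooth and supported in $[\theta^\circ-h_*,\theta^\circ+h_*]$, and

$$\|B'\|_{(s)}\le c_0, \tag{10}$$

where $c_0$ is a sufficiently small constant. Then $\|B\|_\infty$ and $\|B'\|_1$ are small as well. From now on, $v_z$ and $\psi_z$ refer to the drift $B'$.

### 4.1. The Information in One Passage Time

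Let $\Sigma=\{z\in\mathbb C\setminus\{0\}:|\arg z|\le\pi/3\}$. For $z\in\Sigma$, define

$$\mathcal Af(y)=|z|\int_0^\infty e^{-|z|r}f(y-r)\,dr$$

and

$$u_z(y)=-2\int_0^\infty e^{-2zr}B'(y-r)\,dr=-4z\int_0^\infty e^{-2zr}\big[B(y)-B(y-r)\big]dr. \tag{11}$$

The operator $\mathcal A$ is positive and has norm one on $L^1$ and on $L^\infty$. Note that $|e^{-2zr}|\le e^{-|z|r}$ on $\Sigma$.

**LEMMA 4.1.** *Put $\beta=\|B\|_\infty$. The function $z\mapsto v_z(y)$ extends continuously to $\Sigma$ and holomorphically to its interior. The extension vanishes for $y$ to the left of the support of $B$, and satisfies $|v_z|\le\frac12$ and*

$$|v_z|\le\sum_{i\ge0}(512\beta^2)^i\mathcal A^i|u_z|, \tag{12}$$

$$\|v_z\|_1\le C\min\{\|B\|_1,\ \|B'\|_1/|z|\}. \tag{13}$$

*Proof.* By (10) we may assume $\beta\le1/32$. For bounded $v$, equation (3) with drift $B'$ is equivalent to

$$v(y)=u_z(y)-2z\int_0^\infty e^{-2zr}(\sinh v-v)(y-r)\,dr .$$

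We have $|u_z|\le8\beta$. For complex $|v|\le1$, we have $|\sinh v-v|\le|v|^3$ and $|\cosh v-1|\le|v|^2$. The right side therefore maps the ball $\|v\|_\infty\le16\beta$ into itself, with Lipschitz constant at most $512\beta^2\le\frac12$.

The Picard iterates started at $0$ are continuous in $z\in\Sigma$, holomorphic in the interior, and zero to the left of the support. They converge uniformly, so the limit has these properties. For real $z$ it is the solution of Lemma 2.1, by uniqueness.

The limit satisfies $|v_z|\le|u_z|+512\beta^2\mathcal A|v_z|$, and iteration gives (12). By (11), $\|u_z\|_1\le\min\{8\|B\|_1,2\|B'\|_1/|z|\}$, which gives (13). □

For an interval $[a,a+\delta]\subset[0,\bar\theta]$ with $\delta>0$, define

$$\Delta(z)=z\int_a^{a+\delta}(e^{v_z}-1)\,dy .$$

By (10) and (13),

$$|\Delta(z)|\le2|z|\int_a^{a+\delta}|v_z|\,dy\le1,\qquad z\in\Sigma. \tag{14}$$

By (4), the Laplace transform of $P_{B'}^{a,\delta}$ at $z^2/2$ is $e^{-z\delta-\Delta(z)}$. It tends to $1$ as $z\downarrow0$, so the passage time is finite w.p.1. The next lemma converts a bound on $\Delta$ into a bound on the divergence $\chi^2(P,P')=\int(dP/dP'-1)^2dP'$.

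**LEMMA 4.2.** *Suppose that $|\Delta(z)|\le\omega(|z|)$ on $\Sigma$, where $\omega(r)$ is nondecreasing and $\omega(r)/r$ is nonincreasing. Then, with an absolute constant $C$,*

$$\chi^2\big(P_{B'}^{a,\delta},P_0^{a,\delta}\big)\le\frac C\delta\int_0^{1/\delta}\frac{\omega(r)^2}{r^2}\,dr. \tag{15}$$

*Proof.* The formula for the Laplace transform extends to $\operatorname{Re}\lambda>0$, with $z=\sqrt{2\lambda}$. By (14) the transform is integrable on the line $\operatorname{Re}\lambda=1$. Hence $P_{B'}^{a,\delta}$ has the density

$$p(t)=\frac1{2\pi i}\int e^{z^2t/2-z\delta-\Delta(z)}z\,dz,$$

where the integral runs along the right branch of $\operatorname{Re}z^2=2$.

Move this contour to the two rays $z=\delta/t+re^{\pm i\pi/3}$, $r\ge0$, which lie in the interior of $\Sigma$. Far from the origin between the two contours, $\operatorname{Re}z^2\le2$ and $\operatorname{Re}z\ge|z|/2$. The integrand decays exponentially there, which justifies the move. On the rays,

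$$\operatorname{Re}\Big(\frac{z^2t}2-z\delta\Big)=-\frac{\delta^2}{2t}-\frac{tr^2}4 .$$

The same integral with $\Delta=0$ gives the Brownian density $p_0(t)=\delta(2\pi t^3)^{-1/2}e^{-\delta^2/(2t)}$.

Now $|e^{-\Delta}-1|\le2|\Delta|$. The monotonicity assumptions give

$$|z|\,\omega(|z|)\le t^{-1/2}\omega(t^{-1/2})\,(1+|z|\sqrt t)^2 .$$

Using $|z|\le\delta/t+r$ and integrating in $r$, we obtain

$$|p(t)-p_0(t)|\le Ct^{-1}\omega(t^{-1/2})\,(1+\delta/\sqrt t)^2e^{-\delta^2/(2t)} .$$

The substitution $t=r^{-2}$ then gives

$$\int_0^\infty\frac{(p-p_0)^2}{p_0}\,dt\le\frac C\delta\int_0^\infty\frac{\omega(r)^2}{r^2}(1+\delta r)^4e^{-\delta^2r^2/2}\,dr .$$

Since $\omega(r)/r$ is nonincreasing, the integral over $r>1/\delta$ is at most a constant times the integral over $r\le1/\delta$. This proves (15). □

### 4.2. The Alternative Drifts

Define

$$b=B'+\mu e^{v_\mu}. \tag{16}$$

When $\mu=0$ we use the conventions $\mu e^{v_\mu}=0$, $\psi_0=1$, and $\Delta(0)=0$. This is the drift of the Doob transform by $\psi_\mu$. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

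**LEMMA 4.3.** *Both the constant drift $\mu$ and the drift (16) belong to $\mathcal B$. Moreover,*

$$|\theta_*(b)-\theta^\circ|\ge cB(\theta^\circ)-C\|B\|_1, \tag{17}$$

$$\mathrm{KL}\big(P_b^{a,\delta},P_\mu^{a,\delta}\big)\le C\chi^2\big(P_{B'}^{a,\delta},P_0^{a,\delta}\big). \tag{18}$$

*Proof.* For $z>0$ put $\tilde z=\sqrt{z^2+\mu^2}$. The ratio $\psi=\psi_{\tilde z}/\psi_\mu$ solves $\frac12\psi''+b\psi'=\frac12z^2\psi$ and equals $e^{(\tilde z-\mu)y}$ for $y\le0$. As in Lemma 2.1, the Laplace transform of $P_b^{a,\delta}$ at $z^2/2$ is $\psi(a)/\psi(a+\delta)$. Therefore

$$P_b^{a,\delta}(dt)=e^{\mu\delta+\Delta(\mu)-\mu^2t/2}P_{B'}^{a,\delta}(dt),\qquad P_\mu^{a,\delta}(dt)=e^{\mu\delta-\mu^2t/2}P_0^{a,\delta}(dt),$$

and both measures have mass one on $(0,\infty)$.

Let $R=dP_{B'}^{a,\delta}/dP_0^{a,\delta}$. By (14),

$$\chi^2\big(P_b^{a,\delta},P_\mu^{a,\delta}\big)=e^{2\Delta(\mu)}\operatorname{Var}_{P_\mu^{a,\delta}}R\le e^{2+\mu\bar\theta}\int(R-1)^2\,dP_0^{a,\delta}.$$

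Since $\mathrm{KL}\le\chi^2$, (18) follows.

The same ratio, with $z=z_0$, gives

$$G_b=\gamma-\tilde z_0e^{v_{\tilde z_0}}+\mu e^{v_\mu},\qquad G_\mu=\gamma-\tilde z_0+\mu .$$

By Lemma 2.1, $\|b-\mu\|_{(s)}$ and $\|G_b-G_\mu\|_{(1)}$ are at most $C\|B'\|_{(s)}$. By (A1), $G_\mu'\le-2\kappa$, and $G_\mu$ vanishes at the interior point $\theta^\circ$. For small $c_0$, it follows that $G_b'\le-\kappa$ and that $G_b$ changes sign on $H$. Thus both drifts satisfy (A2) and (A3).

Finally, for fixed $z>0$, integration of (3) together with (13) gives $v_z(\theta^\circ)=-2B(\theta^\circ)+O(\|B\|_1)$. Consequently

$$G_b(\theta^\circ)=(\tilde z_0-\mu)\big(1-e^{-2B(\theta^\circ)}\big)+O(\|B\|_1).$$

Since $|G_b(\theta^\circ)|\le\Lambda|\theta_*(b)-\theta^\circ|$, we obtain (17). □

Fix a smooth even function $F\ge0$ supported in $[-1,1]$, with $F(0)=1$. For $\eta>0$ and an integer $J\ge1$, put

$$B(y)=\eta\sum_{j=0}^{J-1}F\Big(\frac{2^j(y-\theta^\circ)}{h_*}\Big),\qquad d(y)=|y-\theta^\circ|+2^{-J}h_* . \tag{19}$$

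Here $B(\theta^\circ)=\eta J$ and $\|B\|_1\le C\eta$. Thus all $J$ scales move the optimal threshold in the same direction. The next lemma shows that their effects do not accumulate in any one passage time.

**LEMMA 4.4.** *If the function (19) satisfies (10), then for every $[a,a+\delta]\subset[0,\bar\theta]$,*

$$\mathrm{KL}\big(P_b^{a,\delta},P_\mu^{a,\delta}\big)\le C\eta^2\min\Big\{1,\ \int_a^{a+\delta}\frac{dy}{d(y)}\Big\}, \tag{20}$$

*where $C$ does not depend on $J$ or $\eta$.*

*Proof.* Let $\ell(r)=\log(1+1/r)$. We first prove that

$$|v_z(y)|\le C\eta\,\ell(|z|d(y)),\qquad z\in\Sigma. \tag{21}$$

Summing a geometric series gives $|B'|\le C\eta/d$. Since $B$ is symmetric about $\theta^\circ$, this implies

$$|B(y)-B(y')|\le C\eta\,\big|\log\big(d(y')/d(y)\big)\big| .$$

For $t\ge0$ we also have

$$|1-t|\le\frac{d(y-td(y))}{d(y)}\le1+t .$$

Fix $y$, put $\xi=|z|d(y)$, and write $\langle f\rangle=\xi\int_0^\infty e^{-\xi t}f(t)\,dt$. Jensen's inequality gives $\langle\log(1+t)\rangle\le\ell(\xi)$. The function $\varphi(t)=\log^+(1/|1-t|)$ has integral $2$ and is at most $2t$ on $[0,\frac12]$. Hence

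$$\langle\varphi\rangle\le\min\{2\xi,\ 2/\xi+2\xi e^{-\xi/2}\}\le C\ell(\xi).$$

By (11),

$$|u_z(y)|\le C\eta\,\langle\log(1+t)+\varphi(t)\rangle\le C\eta\,\ell(\xi).$$

Next, $\ell(\xi u)\le\ell(\xi)+\log^+(1/u)$ for $u>0$. Therefore

$$\mathcal A\big[\ell(|z|d(\cdot))\big](y)\le\ell(\xi)+\langle\varphi\rangle\le C_1\ell(\xi),$$

with an absolute constant $C_1$. For small $c_0$ we have $512\beta^2C_1\le\frac12$, and (12) gives (21).

The function $\ell$ is decreasing and $r\ell(r)$ is increasing. By (14) and (21), Lemma 4.2 applies with

$$\omega(r)=C\eta r\int_a^{a+\delta}\ell(rd(y))\,dy .$$

Together with (18), it bounds the left side of (20) by

$$\frac{C\eta^2}\delta\int_0^{1/\delta}\Big(\int_a^{a+\delta}\ell(rd(y))\,dy\Big)^2dr. \tag{22}$$

We estimate (22) in two ways. First, $\ell(r)\le Cr^{-1/4}$, so the inner integral is at most $Cr^{-1/4}\delta^{3/4}$. Hence (22) is at most $C\eta^2$. Second, the Cauchy–Schwarz inequality bounds (22) by

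$$C\eta^2\int_a^{a+\delta}\int_0^\infty\ell(rd(y))^2\,dr\,dy=C\eta^2\Big(\int_0^\infty\ell(r)^2dr\Big)\int_a^{a+\delta}\frac{dy}{d(y)} .$$

Since $\ell\in L^2(0,\infty)$, this proves (20). □

### 4.3. Proof of the Lower Bounds in Theorem 3.1

Fix a procedure. Let $\mathcal K$ be the divergence of the law of its complete record under (16) from the law under the constant drift $\mu$.

The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$; see [14, Chapter 2]. Apply it to the event that $\widehat\theta$ is closer to $\theta^\circ$ than to $\theta_*(b)$. It shows that one of the two mean squared errors is at least

$$\tfrac1{16}\,|\theta_*(b)-\theta^\circ|^2e^{-\mathcal K}. \tag{23}$$

For finite $k$, the rules for choosing the levels are the same under both drifts. By the chain rule and the strong Markov property, $\mathcal K$ is the expectation under $b$ of the sum of $\mathrm{KL}(P_b^{a,\delta},P_\mu^{a,\delta})$ over all recorded passages. In one trade these are the passages over $[0,y_1],[y_1,y_2],\dots,[y_{k-1},y_k]$. Intervals of length zero contribute nothing.

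(i) *The case $2\le k\le\infty$.* Use (19) with

$$J=\Big\lfloor\frac{\log_2n}{4(s+1)}\Big\rfloor,\qquad\eta=\big(n\min\{k,J\}\big)^{-1/2}.$$

Then $\|B'\|_{(s)}\le C\eta2^{(s+1)J}\le Cn^{-1/4}$, so (10) holds for large $n$, uniformly in $k$.

We have $\int_0^{\bar\theta}dy/d(y)\le CJ$. By Lemma 4.4, each trade contributes at most $C\eta^2\min\{k,J\}$, whatever levels are chosen. Thus $\mathcal K\le C$ for finite $k$. For $k=\infty$, the map $y\mapsto\tau_y$ is left continuous, so its values on an increasing sequence of finite grids generate the record. The divergence is the limit of the divergences on these grids, and again $\mathcal K\le C$.

For large $n$, (17) gives $|\theta_*(b)-\theta^\circ|\ge c\eta J$. By (23),

$$R_n(k)\ge\frac{cJ^2}{n\min\{k,J\}}\ge c\,r_k(n).$$

(ii) *The case $k=1$.* Take

$$B(y)=\eta F\big((y-\theta^\circ)/h\big),\qquad h=n^{-1/(2s+4)},\qquad\eta=c_1h^{s+1},$$

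with $c_1$ small enough for (10), and $n$ large enough that $h\le h_*$.

Every recorded passage starts at $0$. If it ends at $\delta\le h_*$, then $\Delta=0$ and it contributes nothing. If $\delta>h_*$, then (13) and (14) allow the choice $\omega(r)=C\eta hr$. By (15) and (18), the passage contributes at most $C\eta^2h^2/\delta^2\le C\eta^2h^2$.

Hence $\mathcal K\le Cnh^{2s+4}=C$. For large $n$, (17) gives a separation of at least $c\eta$. By (23),

$$R_n(1)\ge c\eta^2\ge c\,n^{-(s+1)/(s+2)}.$$

(iii) *The case $k=\mathrm{path}$.* Use the single bump of (ii), with $h$ a small fixed constant and $\eta=n^{-1/2}$. The separation is again at least $c\eta$.

The function $b-\mu$ is $O(\eta)$ and vanishes on $(-\infty,0]$. The expected time spent in $[0,\bar\theta]$ before $\tau_{\bar\theta}$ is

$$2\int_0^{\bar\theta}\int_y^{\bar\theta}\exp\Big(-2\int_y^ub\Big)du\,dy\le C .$$

Girsanov's theorem gives $\mathcal K\le Cn\eta^2=C$, and (23) gives $R_n(\mathrm{path})\ge c/n$. This completes the proof of Theorem 3.1. □

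## 5. Further Remarks

### 5.1. The Bias Term for Constant Stepsizes

Theorem 3.2 of [1] states the mean squared error bound $O(\varepsilon)+O(\varepsilon^{1+2\beta})+O(\varepsilon\delta_\varepsilon^{-2})$ when the gradient estimate has bias $O(\varepsilon^\beta)$ and variance $O(\delta_\varepsilon^{-2})$. This might suggest that one lot suffices for a rate close to $1/n$. However, the middle term cannot in general be smaller than $\varepsilon^{2\beta}$.

To see this, take $\phi(\theta)=-|\theta|^2/2$, no noise, and a constant bias vector of length $\varepsilon^\beta$. The iterates converge to that vector. With $\beta=1/4$ and $\delta_\varepsilon=\varepsilon^{1/8}$, the squared error tends to $\varepsilon^{1/2}$, whereas the stated bound is $O(\varepsilon^{3/4})$.

### 5.2. Smoothness

For $k\ge2$, the gradient estimate uses only a bound on $|b|$. The matching lower bound holds for every finite $s$, in an arbitrarily small fixed Hölder ball around the constant drift $\mu$. Thus no finite amount of smoothness removes either logarithm. Conversely, two lots with a merely bounded drift give a faster rate than one lot with any finite smoothness.

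### 5.3. Concluding Remarks

In the model studied here, a second lot changes the exponent of the convergence rate. Each further doubling of the number of lots halves the order of the error until $k$ is about $\log n$, after which the order no longer improves.

We have not determined sharp constants. The results also do not cover unknown volatility, regime switching, a stop-loss level, a finite expiration date, or orders executed only at daily closes. The last case is of practical interest, since discrete monitoring limits the number of scales available in (6).
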